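# A Sharp Turn-Rate Threshold for Intercepting a Slower, Non-Reacting Target on an Unknown Path with a Dubins Vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planar Dubins pursuer that must reach, with matching heading, a point trailing a slower target by a time $\tau\ge0$. The target follows an arbitrary path of constant speed and bounded turn rate. This path is fixed in advance but unknown to the pursuer, which observes its past exactly and may randomize. Let $\nu\in(0,1)$ and $K$ be the ratios of the target's speed and maximum turn rate to those of the pursuer. We prove that the problem has the sharp threshold
$$K^*=2\Big(\sqrt{1+(1-\nu)^2}-(1-\nu)\Big).$$
If $K<K^*$, the pursuer intercepts exactly, even for $\tau=0$, in an expected time that is bounded over all target paths. If $K>K^*$ and $\tau=0$, a random path escapes forever with probability arbitrarily close to one. If $K>K^*$ and $\tau\to0$, the minimax expected interception time is $(\log 1/\tau)^{\Theta(K)}$. The case $K=K^*$ is left open.

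## I. INTRODUCTION

A fixed-wing vehicle on patrol may have to place itself on the tail of another vehicle whose flight plan it does not know. Manyam, Casbeer, Von Moll and Fuchs [1] model this task by a *rabbit*, a point behind the target on the target's path, which the pursuer must reach with the correct heading. They propose to extrapolate the target's motion by a circle, and they study the resulting problem with the circle taken as known. Their motivating question remains: can the pursuer intercept when the target is free to leave every extrapolation?

If the target reacts to the pursuer, the answer is often trivially negative. Suppose that the target turns at least as fast as the pursuer and that the initial headings differ. By repeating the pursuer's turns with a short delay, the target keeps the two headings apart forever. Against a deterministic pursuer this path can be computed in advance, so no deterministic method handles all unknown paths. We therefore consider a randomized pursuer and a target whose path is arbitrary but does not react to it. This describes a target that has not detected its pursuer.

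For a slower target in the plane, we determine the turn-rate ratio at which exact interception stops being possible. Above this ratio, we show that any positive lag of the rabbit restores interception, at a cost that is only polylogarithmic in the lag.

### A. Literature

Shortest paths of bounded curvature were characterized by Dubins [2]. Minimum-time interception of a target on a known path is studied in [3], and with a terminal heading in [1], [4], [5]. For a reacting target, Cockayne [6] showed that capture in position alone is possible from all initial states exactly when the pursuer is faster and has at least the target's lateral acceleration. Patra, Jha and Hota [7] give a feedback law against unknown evader strategies, with a positive capture radius and no heading condition. Wang and Krstić [8] obtain capture with aligned headings, for a pursuer that varies its speed and has no prescribed limit on its turn rate. We know of no earlier criterion for aligned interception of an unknown, non-reacting target by a Dubins vehicle.

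Several of our ideas have precedents. Mixed guidance strategies appear in [9], and randomization over many scales in the hunter and rabbit game [10]. Drucker [11] and Qiao and Valiant [12] show that the mean of an arbitrary bounded sequence can be predicted on one randomly chosen window. A pursuer needs more, since its predictions must be correct on nested windows of all lengths at once. Section III uses stopping times in the manner of corona decompositions [13], together with the device of passing to subintervals of larger slope, as in [14].

Section II states the problem and the main theorem. Section III proves a regularity property of all target paths, and Section IV turns it into an interception algorithm. Section V constructs the evasive paths, and Section VI concludes.

## II. Problem Description

We choose units in which the pursuer has speed $1$ and minimum turn radius $1$, and we identify the plane with $\mathbb C$. The pursuer $(P,\theta)$ and the target $(E,\psi)$ obey
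$$\dot P=e^{i\theta},\quad|\dot\theta|\le1,\qquad \dot E=\nu e^{i\psi},\quad|\dot\psi|\le K,$$
with measurable turn rates. We assume $0<\nu<1$, since otherwise the target could simply fly away. The initial poses are given and lie at distance $r_0>0$. The target flies straight before time $0$.

For a lag $\tau\in[0,1]$, the rabbit has the pose $(E(t-\tau),\psi(t-\tau))$. An *interception* occurs when the pursuer and the rabbit have exactly the same position and heading. The problem is to minimize the worst-case expected interception time when

- the target's path is fixed in advance, independently of the pursuer's random choices,
- the pursuer knows $\nu$, $K$ and $\tau$, and
- the pursuer's control up to time $t$ is a measurable function of a random seed and of the target's path up to time $t$.

Let $V(\tau)$ be the infimum over such strategies of the supremum over target paths of the expected interception time. Throughout, $c$ and $C$ are positive constants that depend only on $\nu$ and $K$ and may change from line to line.

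**Theorem 1.** *Let $0<\nu<1$, $K>0$ and $K^*=2\big(\sqrt{1+(1-\nu)^2}-(1-\nu)\big)$.*

*(i) If $K<K^*$, then $V(\tau)\le C(1+r_0)$ for all $\tau\in[0,1]$.*

*(ii) If $K>K^*$, put $N=\lceil K/K^*\rceil-1$ and $L=\log(1/\tau)$. For all sufficiently small $\tau>0$,*
$$c\,(L/\log L)^{N}\le V(\tau)\le C\,(r_0+L^{BK}),$$
*where $B$ is an absolute constant.*

*(iii) If $K>K^*$ and $\tau=0$, then for every $\pi_0>0$ there is a random target path that no strategy ever intercepts with probability greater than $\pi_0$.*

For example, $K^*=1$ at $\nu=1/4$ and $K^*=\sqrt5-1$ at $\nu=1/2$, and $K^*\to2$ as $\nu\to1$. For $\nu>1/4$, part (i) thus covers targets that turn faster than the pursuer. For $\nu>(1+\sqrt3)/4$, it covers targets that violate even Cockayne's condition $\nu K\le1$ for capture in position.

### A. Solution Approach

Suppose that a short time $s$ remains. To first order, the pursuer can change its final heading by $as$ and its final lateral position by $bs^2$ exactly when $(a,b)$ lies in
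$$\mathcal B=\Big\{\int_0^1u(r)\,(1,r)\,dr:|u|\le1\Big\}=\Big\{(a,b):\Big|b-\frac a2\Big|\le\frac{1-a^2}4\Big\}.$$
The boundary of this set is traced by the controls $\pm1$ with one switch. Let $\|\cdot\|$ be the norm with unit ball $\mathcal B$. Controls supported in $[0,\lambda]$ show that
$$\|(\lambda a,\lambda^2b)\|\le\|(a,b)\|\qquad(0\le\lambda\le1).\tag{1}$$

The corresponding displacement of a target with heading $h$ on $[t,T]$ is
$$D_h(t,T)=\Big(\frac{h(T)-h(t)}{T-t},\ \frac{\nu}{(T-t)^2}\int_t^T\big(h(t')-h(t)\big)\,dt'\Big).$$
It is linear in $h$ and has size $O(\operatorname{osc}_{[t,T]}h/(T-t))$, where $\operatorname{osc}=\sup-\inf$. If $|h'|\le A$, moving an endpoint by a fraction $\omega\le1/2$ of $T-t$ changes it by $O(A\omega)$. A constant turn rate $A$ gives $D_h=(A,\nu A/2)$. The formula for $\mathcal B$ shows that this vector has norm $2$ when $A^2+4(1-\nu)|A|=4$. Hence
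$$\|(A,\nu A/2)\|=2|A|/K^*.\tag{2}$$

This suggests the threshold. The pursuer can stray from its extrapolated course by any offset of norm less than $1$ and still return. From there it can cover a further displacement of norm less than $1$. By straying at random, it has a fixed chance of surviving an unannounced displacement of norm less than $2$. A larger displacement must be anticipated, which means guessing one of about $L$ time scales. The main difficulty is that a general target path can change at every scale, and by more than $K$ in turn rate. The next section deals with this.

Implied constants in $O(\cdot)$ are absolute up to the end of Section IV-A. After that they may depend on $\nu$ and $K$.

## III. Analysis of Target Paths

Let $f$ be a $K$-Lipschitz function, to be thought of as the target's heading. We treat two cases together.

- In the *subcritical case*, $K<K^*$, and hence $K<2$. Here $\delta\le1/100$ is given by Lemma 1 below, and $n\ge4$ is an integer with $1/n$ at most a small absolute multiple of $\delta^2$.
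- In the *general case*, $K$ is arbitrary, $\delta=1/100$ and $n=4$.

In both cases $\varepsilon$ is a sufficiently small absolute multiple of $\delta^2$, and
$$\mu=\frac{\varepsilon\delta^2}{2000\,n},\qquad\gamma=\frac{\mu}{4+4K}.$$
In the general case $\mu$ is an absolute constant.

Dyadic intervals are half-open. The *steps* of a time $T$ are the maximal dyadic intervals $I=[t_1,t_2)$ with $t_2+n|I|\le T$. They tile $(-\infty,T)$, their lengths do not increase from left to right, and
$$n|I|\le T-t_2<(2n+1)|I|.$$
Whether $I$ is a step of $T$ depends only on the dyadic interval of length $|I|$ that contains $T$.

Fix a dyadic interval $J$ and a rate $m\in[0,K]$, and put $g(t)=f(t)-mt$. For $T\in J$, the steps that meet $J$ lie in $J$. A step $I$ is *quiet* if $\operatorname{osc}_Ig\le\varepsilon|I|$. The first step in $J$ that is not quiet is the *alarm* $I(T)$, and its right endpoint is denoted by $\alpha(T)$. If there is no alarm, put $\alpha(T)=T$. The *lead* is $b(T)=T-\alpha(T)$. Summing over steps gives, for $t\in J$ with $t\le\alpha(T)$,
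$$\operatorname{osc}_{[t,\alpha(T)]}g\le2\varepsilon(T-t)+2K\,b(T)/n.\tag{3}$$

**Theorem 2.** *Let $f$ have nonnegative mean slope on a dyadic interval $J_0$. For all $T$ in a subset of $J_0$ of measure at least $c|J_0|$, there are dyadic intervals $J_0\supset\dots\supset J_r\ni T$, with $r\le K/\mu$, that have the following properties. Let $a_i$ be the distance from the left end of $J_i$ to $T$, and let $b_i$ be the lead of $T$ for the interval $J_i$ and the rate $i\mu$.*

*(a) We have $a_0\ge c|J_0|$ and $b_r=0$. For $i<r$ we have $0<c\,b_i\le a_{i+1}\le b_i/n$.*

*(b) In the subcritical case, $\|D_{g_i}(T-b_i,T)\|\le2-7\delta$ for $i<r$, where $g_i(t)=f(t)-i\mu t$.*

Thus a fixed fraction of all times is preceded by boundedly many alarms, and below the threshold all of these alarms can be survived. The proof rests on two lemmas. The first is proved in the Appendix.

**Lemma 1.** *Let $K<K^*$. The following holds for all sufficiently small $\delta>0$. Let $0\le m\le K$, $h(0)=0$ and $-K-m\le h'\le K-m$ on $[0,1]$. Put*
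$$S=\{r\in[\delta,1]:\|D_h(0,r)\|\le2-9\delta\}.$$
*If $\|D_h(0,1)\|\ge1$ and $\int_S(h')_+\le\delta$, then $h(1)\le-\delta$.*

### A. Gain of Slope After an Alarm

Let $Z=\{T\in J:b(T)=0\}$, and fix a power of two $n'\ge\max\{1,36K/(\gamma\varepsilon)\}$. The *cell* of $T\in J\setminus Z$ is the dyadic interval of length $|I(T)|/n'$ that contains $T$. All points of a cell have the same alarm, so the cells partition $J\setminus Z$.

In the subcritical case, a cell is *safe* if $\|D_g(\alpha(T),T)\|\le2-7\delta$ at all of its points. In the general case every cell is called safe. A cell is *good* if it is safe and $g$ has mean slope at least $\mu$ on it.

**Lemma 2.** *If $g$ has nonnegative mean slope on $J$, then $Z$ and the good cells have total measure at least $\gamma|J|$.*

*Proof.* Rescale so that $J=[0,1)$, and suppose the contrary. We use the weak-type maximal inequality in the following form. If $H$ is nondecreasing on $[0,1]$ and $\kappa>0$, then
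$$\big|\{T:H(T)-H(T')>\kappa(T-T')\text{ for some }T'<T\}\big|\le\frac{2(H(1)-H(0))}{\kappa}.\tag{4}$$

*Step 1: an exceptional set.* The function $\alpha$ is nondecreasing. To see this, it suffices to consider $\alpha(T)<T'<T$. Then $I(T)$ is a union of steps of $T'$. Oscillation is subadditive, so one of these steps is not quiet, and $\alpha(T')\le\alpha(T)$.

Apply (4) to $\alpha$. We obtain a relatively open set $\mathcal E\subset[0,1]$ with $|\mathcal E|\le4\gamma$ that contains $Z$, the good cells and all dyadic rationals, and such that
$$\alpha(T)-\alpha(T')\le(T-T')/\gamma\qquad\text{for }T\notin\mathcal E,\ T'<T.$$

Let $\tilde g$ be obtained from $g$ by linear interpolation on each cell. It obeys the same slope bounds as $g$, satisfies $\tilde g(1)\ge\tilde g(0)$, and differs from $g$ by at most $K|Q|$ on a cell $Q$.

Take $T\notin\mathcal E$, with alarm $I$ and lead $b\le3n|I|$. Every $T'\in[\inf I,T]$ has $b(T')\le b+2b/\gamma\le3b/\gamma$. Its cell, if it has one, therefore has length at most $9|I|/(\gamma n')$. It follows that
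$$|\tilde g-g|\le\varepsilon|I|/4\quad\text{on }[\inf I,T].\tag{5}$$

*Step 2: unsafe cells are rare.* Let $\mathcal U$ be the union of the unsafe cells. We claim that $|\mathcal U|\le13\mu/\delta^2$. Only the subcritical case needs proof. Put
$$\Phi(T)=\tilde g(T)-\mu T+\delta\,|\mathcal U\cap[0,T]|-\frac{12}\delta\,|\mathcal E\cap[0,T]|.$$
We show that every $T>0$ has an earlier point at which $\Phi$ is at least $\Phi(T)$.

If $T$ lies in $\mathcal E$, or inside a safe cell that is not good, then $\Phi$ is nonincreasing near $T$. Otherwise $T\in\mathcal U\setminus\mathcal E$. Write $t=\alpha(T)$ and $b=T-t$. If $|\mathcal E\cap[t,T]|\ge\delta b/4$, then $\Phi(T)-\Phi(t)\le(2+\delta-3)b<0$. So assume $|\mathcal E\cap[t,T]|<\delta b/4$. We check the hypotheses of Lemma 1 for
$$h(r)=\big(\tilde g(t+rb)-\tilde g(t)\big)/b.$$

Across a cell, $D_g(\alpha(\cdot),\cdot)$ varies by $O(1/n)$. The cell of $T$ is unsafe, so (5) gives $\|D_h(0,1)\|\ge1$.

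Now let $r\in S$, and put $T'=t+rb$ and $t'=\alpha(T')\le t$. Then $T'-t'\ge\delta b$. By (3), applied at $T$, the oscillation of $g$ on $[t',t]$ is $O\big((\varepsilon+1/n)(T'-t')/\delta\big)$. If $g$ were constant there, $D_g(t',T')$ would be obtained from $D_g(t,T')$ by the contraction in (1). Using also (5), we get
$$\|D_g(t',T')\|\le2-9\delta+O\big((\varepsilon+1/n)/\delta\big)\le2-8\delta.$$
So the cell of $T'$ is safe. Either it lies in $\mathcal E$, or $\tilde g'<\mu$ on it. Thus $\int_S(h')_+\le2\cdot\delta/4+\mu\le\delta$. Lemma 1 gives $\tilde g(T)-\tilde g(t)\le-\delta b$, and so $\Phi(T)\le\Phi(t)$.

The first maximum point of $\Phi$ is therefore $0$. From $\Phi(1)\le\Phi(0)$ we get $\delta|\mathcal U|\le\mu+48\gamma/\delta$, which proves the claim.

*Step 3: the contradiction.* Since $\tilde g(1)\ge\tilde g(0)$,
$$\int_0^1|\tilde g'|\le2\int_0^1(\tilde g')_+\le2\big(\mu+K|\mathcal E|+K|\mathcal U|\big)\le56\mu/\delta^2.$$
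For $T\notin\mathcal E$ with alarm $I$, (5) gives
$$\int_I|\tilde g'|>\frac{\varepsilon|I|}2\ge\frac{\varepsilon}{6n}\,(T-\inf I).$$
Apply (4) to the primitive of $|\tilde g'|$. It yields $1-4\gamma\le672\,n\mu/(\varepsilon\delta^2)<1/2$, which is false. ∎

*Proof of Theorem 2.* Let $J_0$ form generation $0$. Generation $i+1$ consists of the good cells of the intervals of generation $i$, taken with the rate $i\mu$. On an interval of generation $i$, the mean slope of $f$ is at least $i\mu$. Hence Lemma 2 applies to it, and $i\le R:=\lfloor K/\mu\rfloor$.

By downward induction on $i$, the sets $Z$ of all these intervals have total measure at least $\gamma^{R+1}|J_0|$. Remove from every interval its leftmost fraction $\gamma^{R+1}/(2R+2)$. The intervals of one generation are disjoint, so measure at least $\gamma^{R+1}|J_0|/2$ remains. The remaining points satisfy (a), because $b_i/(3nn')\le|J_{i+1}|\le b_i/n$. They satisfy (b) because good cells are safe. ∎

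## IV. Interception Strategy

We first solve a steering problem in which arrival times are ignored, and then restore the timing. In Section IV-A we increase $K$ slightly, by a factor less than $2$, keeping $K<K^*$ in the subcritical case.

### A. Steering onto the Target's Path

Let the rabbit's path be a graph $y=F(x)$, and put $f(t)=F'(\nu t)$. For large integers $p$ and $k$, let $J_0=[0,2^{-k-p})$. Assume that
$$f\text{ is }K\text{-Lipschitz on }J_0,\qquad|f(0)|\le2^{-k-p},\qquad|F(0)|\le2^{-2k-p}.\tag{6}$$

A number $T\in J_0$ is hidden from the pursuer. The pursuer starts at $(-2^{-k},0)$ with zero slope and draws a graph $y=Y(x)$ with $|Y''|\le1$. Such a graph has curvature at most $1$. The pursuer *succeeds* if $Y$ is tangent to $F$ at $X=\nu T$. Write $s=X-x$. The pursuer has the following information.

- At the *checkpoint* $x_j$, $j\ge k$, it learns $T_j$, which is $T$ rounded down to a multiple of $2^{-j-p}$. Here $x_k=-2^{-k}$ and $x_{j+1}=\nu T_j-2^{-j-1}$. Thus $s=2^{-j}(1+O(2^{-p}))$ at $x_j$.
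- It may consult $F(\nu t)$ and $f(t)$ for $t\le T-(1+1/n)s$. Once $s\le\tau/4$, it may consult them for all $t\le T$.

A *rule* is a deterministic procedure that computes $Y''$ from the numbers $T_j$ received so far and from values of $F$ and $f$ that it requests. It fails if it requests a value that is not yet available.

**Proposition 1.** *For a suitable $p$ there is a list of rules with the following property. For every $F$ satisfying (6), the set of $T$ for which some listed rule succeeds has measure at least $c|J_0|$. The list has at most $C$ members in the subcritical case. In the general case with $\tau>0$, it has at most $C(\log(2/\tau))^{K/\mu}$ members. Neither $p$ nor the constants depend on $k$ or $\tau$.*

*Proof.* *Offsets.* For a line $\ell$, viewed as an affine function, put $[\ell]=(\ell'/s,\ \ell(X)/s^2)$. Let $\Pi$ be the current tangent of $Y$, and let $\ell_T$ be the tangent of $F$ at $X$. The pursuer succeeds if $[\Pi-\ell_T]$ stays bounded as $s\to0$. For a fixed line $\ell$, the offset $z=[\Pi-\ell]$ satisfies, with $\xi=-\log s$,
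$$\frac{dz}{d\xi}=\begin{pmatrix}1&0\\0&2\end{pmatrix}z+Y''\begin{pmatrix}1\\1\end{pmatrix}.\tag{7}$$

The offsets that can be steered to $0$ while $s$ shrinks by a factor $\lambda$ form the convex set $\{\int_\lambda^1u(r)(1,r)\,dr:|u|\le1\}$. Fix $\lambda>0$ so small that this set contains $(1-\delta)\mathcal B$. Conversely, any point $\zeta$ can be reached from $0$ with an arbitrarily small control: steer to a point near $0$ on the free trajectory through $\zeta$, and then coast.

Hence each $\zeta\in(1-3\delta)\mathcal B$ lies on a *loop*. By this we mean a periodic solution $z^*$ of (7) that starts at $0$, whose control $u^*$ is continuous, starts at $0$, and satisfies $|u^*|\le1-\delta$. Fix one loop for each point of a finite $\delta/4$-net of $(1-3\delta)\mathcal B$.

The pursuer always computes with the latest $T_j$ in place of $T$. Since $|T-T_j|=O(2^{-p}s)$, this changes $\xi$ and the offsets used below by $O((1+K+\|z\|)2^{-p})$. We choose $p$ large after $\delta$, $\varepsilon$, $n$ and the loops. The rules alternate between two kinds of phase.

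*Guess phases.* Suppose that
$$\|[\Pi-\ell_T]\|\le1-2\delta.\tag{8}$$
The rule names a point in a finite net of $(1-\delta)\mathcal B$, and the pursuer selects the line from which $\Pi$ has that computed offset. It steers onto this line before $s$ has shrunk by the factor $\lambda/2$. It then follows the line for a number of checkpoints named by the rule. Suppose that $s$ shrinks by at most a bounded factor during the phase. If the net is fine enough, one of its points gives $[\Pi-\ell_T]=O(\varepsilon)$ at the end of the phase.

*Watch phases.* A watch phase has a rate $m$. Let $g(t)=f(t)-mt$. Continue the graph of $F$ beyond $\nu t$ with slope $f(t)+m(t'-t)$ at $\nu t'$, which is a circular extrapolation to second order. Let $\ell^t$ be the tangent of this continuation at $X$. If $D_g(t,T)=(D_1,D_2)$, then
$$[\ell_T-\ell^t]=\Big(\frac{T-t}{s}\,D_1,\ \frac{(T-t)^2}{s^2}\,D_2\Big).\tag{9}$$

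The pursuer *reads* a step $[t_1,t_2)$ of $T$ as soon as the computed $s$ is at most $1-1/n$ times the computed $T-t_2$. For large $p$, it can identify the step by then and is allowed to consult $F$ on it. Also, the right endpoint $t$ of the last step read always satisfies $T-t\le2s$. With this $t$ and $z=[\Pi-\ell^t]$, the pursuer applies
$$Y''=u^*+6(z_1-z_1^*)-12(z_2-z_2^*).\tag{10}$$
In the general case $z^*=0$ and $u^*=0$. In the subcritical case $z^*$ rests at $0$ for some delay in $\xi$ and then repeats a loop. The rule names the loop and the delay.

The linear system for $z-z^*$ has eigenvalues $-1$ and $-2$. For large $p$, the computing errors perturb its input by at most $\varepsilon$ as long as $\|z-z^*\|\le1$. Reading a quiet step $I$ makes $z$ jump by $O(\varepsilon|I|/s)$, and these jumps total $O(\varepsilon)$ per unit of $\xi$. So if $z=O(\varepsilon)$ at the start, then $z-z^*=O(\varepsilon)$ as long as only quiet steps are read. In particular $|Y''|\le1-\delta+O(\varepsilon)\le1$.

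*The schedule.* One bit of the rule says whether to reflect in the $x$-axis. We may therefore assume that $f$ has nonnegative mean slope on $J_0$. Take $T$ as in Theorem 2.

Call an index $i$ *long* if $b_i\le a_i/\Lambda$, where $\Lambda$ is a large constant. The index $r$ is long. For each long $i$, run a watch phase with rate $i\mu$, starting at the first checkpoint with $s\le\lambda a_i/4$. Use guess phases before and between the watch phases.

During watch phase $i$, until its alarm is read, (3) and (9) give
$$[\ell_T-\ell^t]=O(\varepsilon+Kb_i/s).\tag{11}$$
For large $\Lambda$, the preceding guess phase thus leaves $z=O(\varepsilon)$. If $i=r$, the watch phase never ends, and (11) shows that the pursuer succeeds. If $i<r$, it ends as follows.

- In the subcritical case, it ends when the alarm is read, without updating $t$. At that moment $s=(1+O(1/n))b_i$. By (9) and Theorem 2(b), $d=[\ell_T-\ell^t]$ has norm at most $2-6\delta$. For large $\Lambda$, the phase has lasted longer than the period of every loop. Hence some loop, with some delay from a fixed finite set, puts $z$ within $\delta$ of $d/2$. Since $[\Pi-\ell_T]=z-d$, condition (8) holds.
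- In the general case, it ends at the last checkpoint with $s\ge(1+K)b_i/\varepsilon$, and the rule names this checkpoint. By (11), $[\Pi-\ell_T]=O(\varepsilon)$ throughout the phase, so (8) holds again.

Condition (8) also holds at the initial point, by (6). By Theorem 2(a) and the bound on $r$, each guess phase shrinks $s$ by a factor between a positive constant and $\lambda/2$. One finite net therefore serves for all guess phases.

The general case needs one modification. At the first checkpoint in a watch phase with $2^{-j}\le\tau/8$, the pursuer abandons the schedule. From then on it applies (10) with $z=[\Pi-\ell_{T_j}]$, which it can now compute. Since $[\ell_T-\ell_{T_j}]=O(K2^{-p})$, it succeeds.

*Counting.* There are boundedly many choices for the reflection, the long indices, the net points, the durations of the guess phases, the loops and the delays. In the subcritical case nothing else is needed, because the pursuer detects the alarms itself. In the general case the rule also names at most $K/\mu$ checkpoints, each with index at most $\log_2(8/\tau)$. ∎

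### B. Timing

We return to the original value of $K$. Two poses at distance $d$ are joined by an LSL path of length at most $d+2+4\pi$. A closed racetrack of any length at least $2\pi$ can be flown first. So the poses can be joined in any prescribed time of at least $d+C_0$, where $C_0=2+6\pi$.

Put $r_1=2C_0/(1-\nu)$, and fix $H$ with $r_1+\nu H+3+C_0\le H-1$. This makes line 3 below feasible.

**Algorithm 1** (randomized interception)

1. While the target is farther away than $r_1$, fly to the position that it has at the start of the leg. Then reset the clock to $0$.
2. Draw independently and uniformly: an origin within distance $r_1+\nu H+2$, a direction for the $x$-axis, a time $\sigma\in[H-1,H+1]$, and a rule from Proposition 1.
3. Fly so as to pass $(-2^{-k},0)$ with heading $0$ at time $\sigma$.
4. Follow the rule. At each checkpoint $x_j$, observe the rabbit's abscissa $x_R$. Take for $T_j$ the number $(x_R-\nu x_j)/(\nu(1-\nu))$, rounded down to a multiple of $2^{-j-p}$.
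5. If an instruction cannot be executed, or the checkpoints have accumulated, fly straight. At time $\sigma+1$, return to line 1.

**Proposition 2.** *Let $k$ be a large constant, and let $W$ be the number of rules. For every target path, each pass of Algorithm 1 intercepts with probability at least $c/W$, whatever happened in earlier passes.*

*Proof.* With probability at least $c$, the origin and axis are so close to the rabbit's pose at time $H$ that its path near that time is a graph satisfying (6). Here $|f'|\le K(1+f^2)^{3/2}$, and for large $k$ the last factor is absorbed by the increase of $K$ made above. Fix such coordinates.

Discard every $T\in J_0$ that lies within $2^{-3l/2}$ of a multiple of $2^{-l}$, for some $l\ge k+p$. This removes measure $O(2^{-k/2})|J_0|$. By Proposition 1, for large $k$ some single rule succeeds on a set $G$ of remaining points with outer measure at least $c|J_0|/W$.

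For $T\in G$, let $Y_T$ be the graph drawn by this rule. Let $\sigma(T)\in[H-1,H+1]$ be the starting time for which a flight along $Y_T$ reaches $X=\nu T$ together with the rabbit.

We claim that the algorithm flies $Y_T$ if it draws this rule and $\sigma=\sigma(T)$. Consider the flight along $Y_T$ from the abscissa $X-s$ onward. Both vehicles have slopes within $O(s)$ of $f(T)$, and they have the same time left. Hence, when the pursuer is at $X-s$,
$$x_R=\nu(T-s)+O(s^2).$$
So the rabbit has passed $\nu(T-(1+1/n)s)$. If $s\le\tau/4$, the target itself has passed $X$. All information used by the rule is therefore available.

Moreover, the number rounded in line 4 equals $T+O(4^{-j})$. For large $k$ this error is less than $2^{-3(j+p)/2}$, so rounding gives the true $T_j$. The claim follows by induction on $j$.

It remains to show that $\sigma(G)$ is not small. Take distinct $T,T'\in G$, and let $j$ be the first index with $T_j\ne T_j'$. Then $j>k$ and
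$$2^{-3(j+p)/2}\le|T-T'|\le2^{1-j-p}.$$
The graphs $Y_T$ and $Y_{T'}$ agree up to $x_j$. Beyond $x_j$, their slopes and that of the rabbit are within $O(2^{-j})$ of $f(T)$. Comparing lengths gives
$$\sigma(T)-\sigma(T')=(1-\nu)\sqrt{1+f(T)^2}\,(T-T')+O(4^{-j}).$$
For large $k$, this implies $|\sigma(T)-\sigma(T')|\ge(1-\nu)|T-T'|/2$. So for this rule, the successful starting times have measure at least $(1-\nu)/2$ times the outer measure of $G$.

The same argument applies to each rule and its own set $G$. These sets together have outer measure at least $c|J_0|$. Averaging over the $W$ rules gives the stated probability. ∎

Each leg in line 1 reduces the distance by at least the factor $(1+\nu)/2$. The first pass thus takes time at most $C(1+r_0)$, and each later pass takes time at most $C$. By Proposition 2, the expected interception time is at most $C(r_0+W)$. This proves Theorem 1(i). It also proves the upper bound in Theorem 1(ii), with $B=2/\mu$.

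## V. Evasive Target Paths

Let $K>K^*$, $N=\lceil K/K^*\rceil-1$ and $A=K/N>K^*$. By (2), $\|(A,\nu A/2)\|=2+4\beta$ for some $\beta>0$.

Let $M$ be a large integer. An *odd interval of level $l$* has the form $[(2i+1)2^{-l},(2i+2)2^{-l})$ with $i\ge0$. Distinct odd intervals have distinct left endpoints. For $j=1,\dots,N$, *layer $j$* consists of the odd intervals with levels in $(2jM,(2j+1)M]$. Its shortest intervals have length $d_j=2^{-(2j+1)M}$.

Mark every interval independently with probability $\eta$, to be chosen below. A marked interval is *active* if it lies in no larger marked interval of its layer. Let $\psi_j(0)=0$. Let $\dot\psi_j=\pm A$ on the active intervals of layer $j$, with signs alternating in time within each level, and let $\dot\psi_j=0$ elsewhere. The target uses the heading
$$\psi=\psi(0)+\psi_1+\dots+\psi_N.$$
Then $|\dot\psi|\le K$. Level $l$ contributes at most $A2^{-l}$ to the oscillation of the heading on any interval. The path up to time $t$ depends only on the marks of intervals that start before $t$.

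Let $\varphi=\theta-\psi\in(-\pi,\pi]$. A *near interception* is a time at which $|P-E|+|\varphi|\le2^{-9NM}$.

**Proposition 3.** *For large $M$ there is a choice of $\eta$ with the following property. For all initial poses, all strategies and all $H\ge1$, the probability of a near interception in $[2^{-M},H]$ is at most $CH(\log M/M)^N$.*

*Proof.* Fix the pursuer's seed. It suffices to prove the bound $C(\log M/M)^N$ for one window $[t_0+2^{-M},t_0+h_0]$, where $t_0\ge0$ and $h_0$ is a small constant.

*Step 1: the pursuer's state is a forecast.* Put
$$\hat s=\frac{|P-E|}{1-\nu},\qquad y=\operatorname{Im}\big((P-E)e^{-i\psi}\big),\qquad q=\Big(\frac{\varphi}{\hat s},\ \frac{y+\hat s\varphi}{\hat s^2}\Big).$$
Suppose that $T$ is a near interception in the window. Let $t\ge t_0$ and $s=T-t\ge d_N/2$. The tolerance $2^{-9NM}$ is then $O(s^3)$.

On $[t,T]$ both headings are within $O(s)$ of $\psi(t)$, so $\hat s(t)=s(1+O(s))$. Take $h_0$ so small that $2/3\le\hat s/s\le3/2$. Integrating the headings, and the velocities normal to the direction $\psi(t)$, gives
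$$\Big(\frac{\varphi(t)}s,\ \frac{y(t)+s\varphi(t)}{s^2}\Big)=D_\psi(t,T)-\int_0^1\dot\theta(T-rs)\,(1,r)\,dr+O(s).$$
Therefore
$$\|q(t)-D_\psi(t,t+\hat s(t))\|\le1+O(s).\tag{12}$$

*Step 2: unlikely events.* For $j\ge1$, let $t_j$ be the first time $t\ge t_0$ at which $\hat s\le d_j$. Fix $\omega>0$ small compared with $\beta/A$.

An interval $[t,t+d)$ of layer $j$ is a *candidate* if $t_{j-1}\le t<t_j$ and $\hat s(t)\le(1+\omega)d$. A candidate is *bold* if
$$\|q(t)-D_{\psi_1+\dots+\psi_{j-1}}(t,t+\hat s(t))\|>1+2\beta.$$
Order the candidates by their left endpoints. Choose an integer $v$ with $2^{-v}\le\omega/2$, and put
$$n_0=\lfloor M/(v+1)\rfloor-2,\qquad\eta=(\log M)/n_0.$$
Let $\mathcal A_j$ be the event that at least one of the following holds in layer $j$.

- There are at least $n_0$ candidates, and the first $n_0$ are unmarked.
- There is a first bold candidate, starting at a time $t$, and some marked interval of length at least $\omega\hat s(t)$ starts in $[t,t+\hat s(t))$.

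Condition on all layers other than $j$, and reveal the marks of layer $j$ in the order of their left endpoints. Whether an interval is a candidate, and whether it is bold, is decided before its mark is revealed. The second alternative involves at most $1+1/\omega$ marks, none of them yet revealed.

The events $\mathcal A_1,\dots,\mathcal A_{j-1}$ depend only on the layers before $j$ and on the two paths up to $t_{j-1}$. Given these events, $\mathcal A_j$ has probability at most
$$(1-\eta)^{n_0}+(1+1/\omega)\eta\le C\log M/M.$$
So all $N$ events occur with probability at most $C(\log M/M)^N$.

*Step 3: a near interception at $T$ forces every $\mathcal A_j$.* By Step 1, $T-t_j\in[2d_j/3,\,3d_j/2]$. Also, $T-t_{j-1}$ is much larger than every interval of layer $j$.

We first show that there are at least $n_0$ candidates. Consider $v+1$ consecutive levels $l,\dots,l+v$ of the layer. If $T$ has the binary digit $1$ in one of these places, it lies in an odd interval of that level. Otherwise, the interval of level $l$ just before the one containing $T$ is odd. In both cases we get an interval $[t,t+d)$ of the layer with $t\le T\le t+(1+\omega/2)d$. It is a candidate unless $t\in[t_j,T]$, which excludes at most two intervals in all.

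Next, any interval $[t',t'+d')$ of the layer that strictly contains a candidate $[t,t+d)$ is an earlier candidate. Indeed $d'\ge2d$, so as $M\to\infty$,
$$T\le t+(1+\omega+o(1))\,d\le t'+(1+\omega/2+o(1))\,d'.$$

At a candidate we have $\hat s>d_j$, so the layers after $j$ contribute only $O(2^{-M})$ to $D_\psi$. Thus (12) becomes
$$\|q-D_{\psi_1+\dots+\psi_{j-1}}-D_{\psi_j}\|\le1+o(1),\tag{13}$$
with all displacements taken over $[t,t+\hat s(t)]$.

If no candidate is marked, $\mathcal A_j$ holds. Otherwise, the first marked candidate is active, by the containment property. At this candidate,
$$\|D_{\psi_j}\|\ge2+4\beta-O(A\omega)\ge2+3\beta,$$
so it is bold by (13).

Now let $t$ be the start of the first bold candidate. All earlier candidates are unmarked. An interval of the layer with $t$ in its interior would strictly contain this candidate, and is therefore unmarked. By (13), $\|D_{\psi_j}(t,t+\hat s)\|\ge\beta$. The intervals shorter than $\omega\hat s$ contribute only $O(A\omega)<\beta$. Hence a marked interval of length at least $\omega\hat s$ starts in $[t,t+\hat s)$, and $\mathcal A_j$ holds. ∎

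*Proof of the lower bound in Theorem 1(ii).* At an interception of the rabbit, $|P-E|+|\varphi|\le(1+K)\tau$. Take the largest $M$ with $(1+K)\tau\le2^{-9NM}$, so that $M$ is of order $L$. Since $r_0>0$, no interception occurs before time $2^{-M}$ when $\tau$ is small.

By Proposition 3, with probability at least $1/2$ there is no interception before time $c(M/\log M)^N$. Averaging over the marks gives, for each strategy, a fixed path with the required expected time. ∎

*Proof of Theorem 1(iii).* On each time interval $[i-1,i]$, use an independent, shifted copy of the construction with parameter $M_i$. Choose these parameters so that $2^{1-M_1}<r_0$, so that $(3+K)2^{-M_{i+1}}\le2^{-9NM_i}$, and so that the bounds of Proposition 3 with $H=1$ sum to at most $\pi_0$.

No interception occurs before time $2^{-M_1}$. An interception in $[i-1+2^{-M_i},i]$ is a near interception for copy $i$. An interception in $[i,i+2^{-M_{i+1}}]$ makes the time $i$ a near interception for copy $i$. A union bound finishes the proof. ∎

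## VI. CONCLUSIONS

We considered aligned interception of a slower planar target whose path is unknown but does not react to the pursuer. With exact observations and randomization, interception at zero lag takes bounded expected time when $K<K^*$. When $K>K^*$, the target can make it arbitrarily unlikely. A small positive lag $\tau$ then restores interception, with minimax expected time $(\log1/\tau)^{\Theta(K)}$.

We have not decided the case $K=K^*$, and above the threshold the exponent is determined only up to an absolute factor. The constants in Algorithm 1 are very large. The algorithm establishes what is possible in the model and is not proposed as a practical guidance law.

## Appendix

*Proof of Lemma 1.* Suppose that there are counterexamples with $\delta\to0$. Pass to a subsequence along which $m$ converges and the functions converge uniformly. The limit $h$ satisfies the slope bounds, is not identically zero, and has $h(0)=0\le h(1)$. It is nonincreasing on every interval contained in the relatively open set
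$$\mathcal O=\{r\in(0,1]:\|D_h(0,r)\|<2\},$$
because each compact subinterval of $\mathcal O$ eventually lies in $S$.

Suppose that $h(r)=0$ for some $r>0$. The slope bounds give
$$\Big|\int_0^rh\Big|\le\frac{(K-m)(K+m)}{4K}\,r^2\le\frac{Kr^2}4.$$
Since $\|(0,b)\|=4|b|$, we get $\|D_h(0,r)\|\le\nu K<2$. Thus $h$ is nonincreasing near each of its zeros in $(0,1]$. Once negative, $h$ would stay negative, so $h\ge0$. For the same reason, $h$ cannot become positive after a zero in $(0,1]$. Hence $h>0$ on some interval $(0,r_*)$.

On this interval put
$$a=\frac{h(r)}r,\qquad b=\frac2{r^2}\int_0^rh,\qquad w=a-b.$$
Both $a$ and $b$ lie in $(0,K]$, and $D_h(0,r)=(a,\nu a/2)-(0,\nu w/2)$. By (2) and $K<K^*$, there is $w_0>0$ such that $|w|\le w_0$ implies $r\in\mathcal O$. Writing a dot for the derivative with respect to $\log r$, we have almost everywhere
$$\dot b=2w,\qquad\dot w=h'-a-2w.$$
So $w$ decreases while it lies in $[0,w_0]$. If $w$ were positive at some point, it would be bounded below by a positive constant for all smaller $r$. Then $b$ would be unbounded, which is impossible. Hence $w\le0$.

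Since $b$ is bounded, $w$ is integrable with respect to $\log r$ near $r=0$. It is also Lipschitz in $\log r$, so $w\to0$ as $r\to0$. Thus all small $r$ belong to $\mathcal O$, and $h$ is nonincreasing near $0$. This contradicts $h(0)=0$ and $h>0$ on $(0,r_*)$. ∎
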